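# Robust Bracketing in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite games that are played alongside a second, almost unrelated game. Bracketing is *robust* if a sufficiently weak link always leaves some solution close to a prediction for the first game alone. Under anonymity and distribution-monotonicity, this leaves only refinements of Nash equilibrium and of the logit statistic response equilibria that satisfy a sharp bound involving precision, risk attitudes and the number of players. For two logit players with a common nonzero CARA coefficient, an isolated equilibrium is robust uniformly over side games if it is linearly stable under iterated response, and is not if it is linearly unstable.

## 1. Introduction

Consider two firms that compete in two distant cities. An analyst who studies the first city would like to leave the second out of the model. If profits simply add across cities, there is a good reason to do so: solving each city separately produces a solution of the whole. Sandomirskiy, Sung, Tamuz, and Wincelberg (2025), henceforth SSTW, say that a solution concept with this property *permits bracketing*. They show that bracketing, monotonicity and anonymity lead to *statistic response equilibria*, in which players best respond or logit respond to an average of CARA certainty equivalents.

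Profits, however, rarely add exactly. A firm may save a few dollars by running the same promotion in both cities. The bracketing axiom is silent in this case. We ask whether the analyst can still ignore the second city, at the cost of a small error.

We require very little. For fixed games and a weak enough link between them, *some* solution of the linked game should induce play in the first game that is close to *some* solution of that game alone. We call this *robust bracketing*.

Our main result determines which statistic response equilibria have this property (Theorem 1). Among those based on best responses, only Nash equilibrium does. Among those based on logit responses there is a threshold. Suppose there are $n$ players, the precision is $\lambda$, and the CARA coefficients $\theta$ are weighted by a measure $\mu$. Then bracketing is robust exactly when

$$
(n-1)\,\lambda\int_{0<|\theta|<\infty}\frac{d\mu(\theta)}{|\theta|}\le 1 .
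$$

When the bound holds, every equilibrium of a weakly linked game respects the analyst's prediction, however large the second game is. When it fails, there are two fixed games and arbitrarily weak links under which every equilibrium misses the prediction by a fixed amount. No equilibrium selection can repair this.

The bound ignores the weights on the minimum, the mean and the maximum. Consequently, Nash equilibrium and the Min-Max-Mean equilibria of SSTW are the only statistic response equilibria that are robust for every number of players.

Our second result concerns an analyst who knows the first game but not the second (Theorem 2). For two logit players with the same CARA coefficient $\theta\neq0$, the fate of an isolated equilibrium is decided by the derivative of the response map. It survives all weak links if the spectral radius is below one, and does not if it is above one. At $\theta=0$, every regular equilibrium survives. Thus an arbitrarily small departure from risk neutrality turns a static robustness requirement into a test of dynamic stability.

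### 1.1 Related literature

We build on the characterization of SSTW, which in turn uses the representation of monotone additive statistics by Mu, Pomatto, Strack, and Tamuz (2024). SSTW narrow their family with two further axioms: strategic invariance yields Nash and ordinary logit equilibrium, and scale-invariance yields the Min-Max-Mean family. Our argument for best responses is related to the first. It uses a weak link to simulate a strategically equivalent game, and then exploits a failure of additivity for dependent risks. Such failures also drive the results of Whitmeyer (2026). The logit case is different, since many logit concepts that violate strategic invariance are robust. Brandl and Brandt (2023) study another kind of robustness of an axiomatization, in which the axioms themselves hold approximately.

Mazumdar, Panaganti, and Shi (2024) and Zhang and Mazumdar (2025, 2026) give payoff-independent sufficient conditions under which risk-averse quantal response equilibria are tractable or unique. Like ours, these ask that risk aversion be large relative to precision. Our bound is not a uniqueness condition: ordinary logit equilibrium (McKelvey and Palfrey, 1995) satisfies it at every precision. The sufficiency proof uses the contraction theorem of Birkhoff (1957), a standard tool of nonlinear Perron–Frobenius theory (for multilinear problems, see Friedland, Gaubert, and Han, 2013). The necessity proof unfolds a pitchfork bifurcation, a technique described by Golubitsky and Schaeffer (1985).

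Our axiom belongs to a tradition of testing predictions in larger, slightly perturbed games. This includes hyperstability and invariance to embeddings (Kohlberg and Mertens, 1986; Govindan and Wilson, 2005, 2025) and robustness to incomplete information (Kajii and Morris, 1997). Closest to Theorem 2 are Oyama and Tercieux (2010), who allow non-common priors. We borrow the idea of passing a small bias along a chain of types from Rubinstein (1989) and Weinstein and Yildiz (2007). Here, however, information is complete. The "types" are actions in the side game, and much of the work lies in controlling how often they are chosen.

## 2. Solution Concepts and Axioms

There are $n\ge2$ players. A game $G=(A,u)$ has a finite set of action profiles $A=\prod_iA_i$ and payoffs $u_i\colon A\to\mathbb R$. For a mixed profile $p$, we write $u_i(a_i,p_{-i})$ for the lottery that action $a_i$ yields. The distance between profiles is $\max_i\|p_i-p_i'\|_1$. A *solution concept* $S$ assigns a nonempty set $S(G)$ of mixed profiles to each game. It is a *refinement* of $S'$ if $S(G)\subseteq S'(G)$ for all $G$.

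The *composite* $G\otimes H$ of $G=(A,u)$ and $H=(B,v)$ has action sets $A_i\times B_i$ and payoffs $u_i(a)+v_i(b)$. We use three axioms from SSTW.

- **Bracketing.** If $p\in S(G)$ and $q\in S(H)$, then the independent product $p\times q$ is in $S(G\otimes H)$.
- **Distribution-monotonicity.** If $p\in S(G)$ and $u_i(a_i,p_{-i})$ strictly first-order dominates $u_i(a_i',p_{-i})$, then $p_i(a_i)\ge p_i(a_i')$.
- **Anonymity.** Permuting the players of a game permutes its solutions.

For a finitely supported lottery $X$, let $K_\theta[X]=\theta^{-1}\log\mathbb E[e^{\theta X}]$, and let $K_{-\infty},K_0,K_{\infty}$ be the minimum, mean and maximum. For a probability measure $\mu$ on $[-\infty,\infty]$, the statistic $\Phi=\int K_\theta\,d\mu(\theta)$ is monotone and is additive over independent lotteries.

A profile $p$ is in $\mathrm{Nash}_\Phi(G)$ if each $p_i$ is supported on maximizers of $\Phi[u_i(a_i,p_{-i})]$. For $\lambda\geq0$, it is in $\mathrm{LQRE}_{\lambda\Phi}(G)$ if it is a fixed point of the *response map*

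$$
R_i(p)(a_i)\propto\exp\big(\lambda\Phi[u_i(a_i,p_{-i})]\big).
$$

These are the statistic response equilibria. The *Min-Max-Mean* equilibria are the logit ones with $\mu$ supported on $\{-\infty,0,\infty\}$.

**Theorem (SSTW, Theorem 2 and Proposition 1).** *$\mathrm{LQRE}_{\lambda\Phi}$ is nonempty in every game, and $\mathrm{Nash}_\Phi$ is nonempty in every game if and only if $\mu(\mathbb R)=1$. These solution concepts satisfy the three axioms. Every solution concept that satisfies the three axioms is a refinement of one of them.*

We now allow the games to interact. An *$\varepsilon$-composite* of $G$ and $H$ is a game with action sets $A_i\times B_i$ and payoffs

$$
u_i(a)+v_i(b)+e_i(a,b),\qquad |e_i|\le\varepsilon .
$$

We call $e$ the *link*. For a profile $r$ of such a game, $r^G$ is the profile of its marginals on the sets $A_i$.

**Definition 1.** $S$ permits *robust bracketing* if it permits bracketing and, for all $G$, $H$ and $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-composite of $G$ and $H$ has a solution $r$ with $r^G$ within $\delta$ of $S(G)$.

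The tolerance $\varepsilon$ may depend on both games, and $r$ may correlate actions across them.

Call $(G,H)$ *fragile* for $S$ if the condition fails for this pair. That is, for some $\delta>0$ and every $\varepsilon>0$, there is an $\varepsilon$-composite all of whose solutions have $r^G$ at distance at least $\delta$ from $S(G)$. A pair that is fragile for $S$ is fragile for every refinement of $S$.

## 3. Best Responses and Nash Equilibrium

We start with best responses, where the mechanism is easiest to see. Let $G$ be matching pennies and let $\Phi=K_\theta$. In the side game $H$, player 2 says "heads" or "tails", and player 1 receives $t$ if she says "heads". The link fines player 2 by $\varepsilon$ if her word differs from her coin.

For any $\varepsilon>0$ she tells the truth. Player 1 then bears a background risk that is perfectly correlated with her coin, and so acts as if the odds of heads were multiplied by $e^{\theta t}$. To keep him indifferent, she must play heads with odds $e^{-\theta t}$. Unless $\theta=0$, the prediction of even odds fails by an amount that does not depend on $\varepsilon$.

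A biased version of this example works for every statistic other than the mean.

**Proposition 1.** *If $\mu(\mathbb R)=1$ and $\mu(\{0\})<1$, then $\mathrm{Nash}_\Phi$ has a fragile pair.*

*Proof.* Choose $\pi\in(0,1)$ with $\pi\ne\mu((0,\infty))+\mu(\{0\})\pi$. Let $I_\pi$ be a Bernoulli lottery with mean $\pi$, and let $\varphi(t)=\Phi[tI_\pi]$ for $t>0$. The ratio $\varphi(t)/t=\int K_{t\theta}[I_\pi]\,d\mu$ tends to $\pi$ as $t\to0$, and to $\mu((0,\infty))+\mu(\{0\})\pi$ as $t\to\infty$. It is therefore not invariant under doubling. Fix $t$ with $\varphi(2t)\ne2\varphi(t)$.

In $G$, player 2 chooses heads or tails. Player 1 has a risky action that pays $t$ against heads and $0$ against tails, and a safe action that pays $\varphi(t)\in(0,t)$. Player 2 receives $1$ at (risky, tails) and (safe, heads), and $0$ otherwise. Other players have a single action. Best responses to pure actions are unique and form a cycle, so both players mix in every equilibrium. Since $\Phi[tI_{\pi'}]$ is strictly increasing in $\pi'$, heads has probability $\pi$.

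Take $H$ and the link as in the example. Player 2 is truthful in every equilibrium, and the cycle of best responses is unchanged. So the probability $\pi'$ of heads satisfies

$$
\Phi[2tI_{\pi'}]=\varphi(t)+\Phi[tI_{\pi'}].
$$

The solutions form a closed set that does not depend on $\varepsilon$ and does not contain $\pi$. ∎

Nash equilibrium has no fragile pair. If $r$ is a Nash equilibrium of an $\varepsilon$-composite, compare a played action $(a_i,b_i)$ with $(a_i',b_i)$. This shows that every action in the support of $r_i^G$ is $2\varepsilon$-optimal against $r^G_{-i}$. Hence all limit points of $r^G$ as $\varepsilon\to0$ are Nash equilibria of $G$.

## 4. Logit Responses and a Sharp Threshold

The device of §3 does not work for logit players, who barely react to a small fine. A link creates only a slight correlation between the games, and the question is whether equilibrium amplifies it. Define

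$$
\rho=(n-1)\,\lambda\int_{0<|\theta|<\infty}\frac{d\mu(\theta)}{|\theta|}\ \in[0,\infty],
$$

with $\rho=0$ when $\lambda=0$.

**Theorem 1.** *If $S$ permits robust bracketing and satisfies distribution-monotonicity and anonymity, then $S$ is a refinement of $\mathrm{Nash}$, or of some $\mathrm{LQRE}_{\lambda\Phi}$ with $\rho\le1$. Conversely, $\mathrm{Nash}$ and every $\mathrm{LQRE}_{\lambda\Phi}$ with $\rho\le1$ satisfy these axioms.*

For $\Phi=K_\theta$ the condition reads $\theta=0$ or $|\theta|\ge(n-1)\lambda$. Risk neutrality and strong risk attitudes are robust, while mild ones are not.

To see where $1/|\theta|$ comes from, note that a player facing a large background risk evaluates $G$ as if the extreme outcome of that risk had occurred. This is the exponential tilting familiar from multiplier preferences (Hansen and Sargent, 2001). When stakes in $G$ are also large, $K_\theta$ reacts to the resulting log-probabilities with slope $1/\theta$. Each of the $n-1$ opponents can thus pass on correlation with a gain of up to $\lambda/|\theta|$. The mean passes on none, and under full support neither do the minimum and maximum.

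The positive half of the theorem holds in a stronger form. For positive vectors $x,y$, Hilbert's projective distance is $d(x,y)=\operatorname{osc}(\log x-\log y)$, where $\operatorname{osc}$ is the largest coordinate minus the smallest.

**Proposition 2.** *Let $\max u_i-\min u_i\le D$ for every player in $G$, and suppose that*

$$
\rho_D:=(n-1)\lambda\int_{0<|\theta|<\infty}\frac{\tanh(|\theta|D/2)}{|\theta|}\,d\mu(\theta)<1 .
$$

*Let $H$ be any game, and let $r$ be any $\mathrm{LQRE}_{\lambda\Phi}$ equilibrium of an $\varepsilon$-composite of $G$ and $H$. Then, for all $i$ and $b_i,b_i'\in B_i$,*

$$
d\big(r_i(\cdot\mid b_i),\,r_i(\cdot\mid b_i')\big)\le\frac{4\lambda\varepsilon}{1-\rho_D}
\qquad\text{and}\qquad
d\big(r_i^G,\,R_i(r^G)\big)\le\frac{4\lambda\varepsilon}{1-\rho_D},
$$

*where $R$ is the response map of $G$.*

Nothing here depends on the size or the stakes of $H$. The negative half is the harder part.

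**Proposition 3.** *If $\rho>1$, then $\mathrm{LQRE}_{\lambda\Phi}$ has a fragile pair $(G,H)$. For this pair, $G$ has a unique equilibrium $p$, and $G\otimes H$ has an equilibrium $r$ with $r^G\ne p$.*

These propositions are proved in Appendices A and B.

*Proof of Theorem 1.* By the theorem of SSTW, $S$ refines a statistic response equilibrium. Since fragility passes to refinements, Propositions 1 and 3 give the first claim.

For the converse, Nash equilibrium was treated in §3. If $\rho\le1$, then $\rho_D<1$ for every $D$, so Proposition 2 applies to every $G$. Probability ratios under $R_i$ are at most $e^{\lambda D}$. Hence, for $\varepsilon\le1$, the marginals $r^G$ stay in a compact set of totally mixed profiles, on which $R$ is continuous. Their limit points as $\varepsilon\to0$ are therefore fixed points of $R$. ∎

We now describe the idea behind Proposition 3. In both $G$ and $H$, each pair of players plays a variant of matching pennies whose prizes are rare and large. In each game alone, one member of a pair wants to match and the other to mismatch. In the composite game the two signs multiply, so that correlating one's two actions becomes a strategic complement for everyone.

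When $\rho>1$, we can tune this complementarity to have gain exactly one. A slight asymmetry then makes the bracketed equilibrium a double root of a scalar equation, and creates a third root at which play in $G$ is different. A tiny bonus for correlation, of the right sign, removes the double root and leaves only the third.

SSTW observe that ordinary logit players always bracket: every equilibrium of a composite game is a product. Proposition 2 with $\varepsilon=0$ and Proposition 3 show how far this extends.

**Corollary 1.** *Every $\mathrm{LQRE}_{\lambda\Phi}$ equilibrium of every composite game is a product of equilibria of the components if and only if $\rho\le1$.*

Letting $n$ grow in Theorem 1 gives a foundation for Min-Max-Mean equilibria that makes no reference to scale.

**Corollary 2.** *A statistic response equilibrium with fixed parameters permits robust bracketing for every number of players if and only if it is $\mathrm{Nash}$ or a Min-Max-Mean equilibrium.*

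## 5. Unknown Side Games and Stable Equilibria

The pair in Proposition 3 is finely tuned. An analyst who does not know the side game needs a tolerance that works for all $H$, and then failures arise in ordinary games.

**Definition 2.** A solution $p\in S(G)$ is *uniformly robust* if for every $\delta>0$ there is $\varepsilon>0$ such that, for every $H$, every $\varepsilon$-composite of $G$ and $H$ has a solution $r$ with $r^G$ within $\delta$ of $p$.

**Theorem 2.** *Let $n=2$, $\lambda>0$ and $S=\mathrm{LQRE}_{\lambda K_\theta}$ with $\theta\in\mathbb R$. Let $p$ be an isolated equilibrium of $G$, and let $J$ be the derivative of $R$ at $p$.*

1. *If $\theta\ne0$ and $J$ has spectral radius less than one, then $p$ is uniformly robust.*
2. *If $\theta\ne0$ and $J$ has spectral radius greater than one, then $p$ is not uniformly robust.*
3. *If $\theta=0$ and $p$ is regular, meaning that $I-J$ is invertible, then $p$ is uniformly robust.*

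For example, take matching pennies with payoffs $\pm D$. The unique equilibrium is uniform for every $\theta$, and for $\theta\neq0$ the spectral radius is $(\lambda/\theta)\tanh(\theta D)$. If $\lambda D>1$, this equilibrium is uniformly robust at $\theta=0$, but not at any sufficiently small $\theta\ne0$.

The proof is in Appendix C. For part 2, each side action makes a player attend only to what the opponent does when she takes one particular side action. A chain of side actions then carries out iterated response within a single equilibrium, and magnifies a small initial bias.

The difficulty is that the chain may start from another equilibrium of $G$ and end near $p$. We add further chains that leave play in $G$ almost unchanged, and that attract almost all the probability whenever the starting point is not $p$.

## 6. Conclusion

Exact bracketing is compatible with every monotone additive statistic under logit response. Once games may be weakly linked, a single number determines whether the model still allows them to be studied one at a time. Under best responses, only the mean remains.

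Two questions are left open. Theorem 2 covers two players and a single CARA coefficient, and does not settle the case of spectral radius one. We do not know the corresponding criterion for more players or general $\mu$. We also do not know which proper refinements of the concepts in Theorem 1 permit robust bracketing.

## Appendix A. Proof of Proposition 2

The distance $d$ has convex balls, and it adds over product distributions. We also use the theorem of Birkhoff (1957): for a matrix $U$ with positive entries, the least Lipschitz constant of $x\mapsto Ux$ with respect to $d$ is

$$
\tau(U)=\tanh\Big(\tfrac14\max_{k,k',l,l'}\log\frac{U_{kl}U_{k'l'}}{U_{kl'}U_{k'l}}\Big)<1 .
$$

In particular, $\tau$ is submultiplicative.

Write $p=r^G$. Let $\Delta$ be the largest distance $d(r_j(\cdot\mid b_j),r_j(\cdot\mid b_j'))$ over all players and side actions. It is finite because $r$ is totally mixed.

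Fix $i$, and let $\mathcal Q$ be the convex hull of the distributions $\prod_{j\ne i}r_j(\cdot\mid b_j)$ on $A_{-i}$. Then $p_{-i}\in\mathcal Q$, and $\mathcal Q$ has diameter at most $(n-1)\Delta$.

Let $X$ and $Y$ be the payoffs of $(a_i,b_i)$ in $G$ and in $H$ against $r_{-i}$. For $\theta\in\{-\infty,0,\infty\}$ we have $K_\theta[X+Y]=K_\theta[X]+K_\theta[Y]$, by linearity or by full support. For any other $\theta$,

$$
K_\theta[X+Y]=K_\theta[Y]+\tfrac1\theta\log\,(U_\theta Q_{\theta,b_i})(a_i). \tag{1}
$$

Here $U_\theta(a_i,a_{-i})=e^{\theta u_i(a)}$, and $Q_{\theta,b_i}\in\mathcal Q$ mixes the conditionals with weights proportional to $r_{-i}(b_{-i})e^{\theta v_i(b)}$. Replacing $Q_{\theta,b_i}$ by $p_{-i}$ turns the last term of (1) into $K_\theta[X]$.

Since $\tau(U_\theta)\le\tanh(|\theta|D/2)$, any $Q,Q'\in\mathcal Q$ satisfy

$$
\operatorname{osc}\big(\tfrac1\theta\log U_\theta Q-\tfrac1\theta\log U_\theta Q'\big)\le\frac{\tanh(|\theta|D/2)}{|\theta|}\,(n-1)\Delta .
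$$

Let $\hat r_{b_i}(a_i)\propto\exp(\lambda\Phi[X+Y])$. As $K_\theta[Y]$ does not depend on $a_i$, integrating the last inequality gives

$$
d(\hat r_{b_i},\hat r_{b_i'})\le\rho_D\Delta,\qquad d(\hat r_{b_i},R_i(p))\le\rho_D\Delta .
$$

The link changes each value of $\Phi$ by at most $\varepsilon$, so $d(r_i(\cdot\mid b_i),\hat r_{b_i})\le2\lambda\varepsilon$. Thus $\Delta\le4\lambda\varepsilon+\rho_D\Delta$, which is the first bound.

Every $r_i(\cdot\mid b_i)$ lies within $2\lambda\varepsilon+\rho_D\Delta\le4\lambda\varepsilon/(1-\rho_D)$ of $R_i(p)$. By convexity, so does their mixture $p_i$. ∎

## Appendix B. Proof of Proposition 3

### B.1 The games

Write $m=n-1$. Since $\rho>1$, we can choose $\eta>0$ with $\mu(\{-\eta,\eta\})=0$ such that the finite numbers

$$
\kappa_\pm=\lambda\int_{\eta<\pm\theta<\infty}\frac{d\mu(\theta)}{|\theta|}
$$

satisfy $m(\kappa_++\kappa_-)>1$. If $m\kappa_+>1$, we say that we are in the *one-sided case*, and reset $\kappa_-=0$. Put $\kappa=\kappa_++\kappa_-$ and $k=\kappa_+-\kappa_-$. Then

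$$
m\kappa>1\qquad\text{and}\qquad mk\ne1. \tag{2}
$$

Indeed, $mk>1$ in the one-sided case, and otherwise $mk<m\kappa_+\le1$.

Fix $\gamma=(m\kappa)^{-1/2}<1$. The games depend on parameters $\beta$ near $\gamma$, on $\alpha$ and $\omega$ near $0$, and on a large stake $M$. Let $\sigma$ be the skew-symmetric matrix $\sigma_{ij}=\operatorname{sign}(j-i)$. For $j\ge2$ set

$$
\alpha_{1j}=\alpha,\qquad\alpha_{j1}=-mk\gamma\alpha,\qquad\omega_{1j}=\omega,
$$

and let all other $\alpha_{ij}$ and $\omega_{ij}$ be zero. For $i\ne j$ and arguments in $\{-1,1\}$, define weights in $(0,2)$ by

$$
g_{ij}^\pm(s,s')=1+(\alpha_{ij}\pm\beta\sigma_{ij}s)s',\qquad
h_{ij}^\pm(t,t')=1+(\omega_{ij}+\gamma\sigma_{ij}t)t' .
$$

In the one-sided case, take $g^-_{ij}=h^-_{ij}=1$ instead.

Let $q=e^{-\eta M}$. In $G$, player $i$ chooses $s_i\in\{-1,1\}$ and receives one independent lottery for each $j\ne i$. This lottery pays $\pm M$ with probability $q\,g^\pm_{ij}(s_i,s_j)$, and $0$ otherwise. The game $H$ is defined in the same way, with actions $t_i$ and weights $h^\pm_{ij}$. The link pays each player $e\,s_it_i/\lambda$, for a small real number $e$.

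These games have chance moves, which can be removed as follows. Let $\xi_i$ list independent draws of player $i$'s lotteries, one for each $(j,s_i,s_j)$, and let $\nu_i$ be its law. Let player $i+1$ (mod $n$) also choose a value $\xi_i$ in the support of $\nu_i$, and pay her $\lambda^{-1}\log\nu_i(\xi_i)$ for it.

This choice shifts her own payoff by a sure amount. Every logit response therefore draws $\xi_i$ from $\nu_i$, independently of her other choices. The same holds in $H$ and in the linked game. So the equilibria of the resulting ordinary games correspond exactly to those of the games with chance moves, and we work with the latter.

### B.2 Large stakes

For a function $f$ on $\{-1,1\}^2$, write $[f]_s,[f]_t,[f]_{st}$ for its coefficients in the basis $1,s,t,st$. Parametrize totally mixed strategies by

$$
r_i(s,t)\propto\exp(x_is+y_it+z_ist).
$$

The strategy is a product exactly when $z_i=0$. The equilibrium condition is

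$$
(x,y,z)=F_M(x,y,z)+(0,0,e\mathbf 1), \tag{3}
$$

where $F_M$ lists the three coefficients of each player's value $\lambda\Phi$ in $G\otimes H$.

**Lemma 1.** *As $M\to\infty$, $F_M$ converges to the map $F_\infty$ that lists the coefficients of*

$$
\sum_{j\ne i}\Big(\kappa_+\log\mathbb E_{r_j}\big[g^+_{ij}(s,s')h^+_{ij}(t,t')\big]-\kappa_-\log\mathbb E_{r_j}\big[g^-_{ij}(s,s')h^-_{ij}(t,t')\big]\Big). \tag{4}
$$

*As functions of $r$ and $(\alpha,\beta,\omega)$, the maps and their derivatives of each order converge uniformly over all mixed profiles and all parameters near $(0,\gamma,0)$.*

*Proof.* Given player $i$'s action, her payoffs from different opponents are independent, so we can treat one $j$ at a time. Given the actions, the moment generating function of the lottery in $G$ is

$$
f=1+qg^+(e^{\theta M}-1)+qg^-(e^{-\theta M}-1).
$$

Define $\tilde f$ likewise for $H$. We must integrate $\theta^{-1}\log\mathbb E_{r_j}[f\tilde f]$ against $\lambda\mu$. Terms that do not depend on $(s,t)$ may be dropped.

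For $\eta<\theta<\infty$,

$$
\frac{f}{qe^{\theta M}}=g^++g^-e^{-2\theta M}+(1-qg^+-qg^-)e^{-(\theta-\eta)M}.
$$

This lies in $[g^+,5]$, is affine in the weights with bounded coefficients, and tends to $g^+$. After a constant is dropped, the integrand therefore converges with all derivatives to $\theta^{-1}\log\mathbb E_{r_j}[g^+h^+]$. Each derivative is bounded uniformly in $\theta$ and $M$. The range $-\infty<\theta<-\eta$ is symmetric, with $g^-h^-$ in place of $g^+h^+$.

For $|\theta|<\eta$, write $f=1+\theta\psi$ and $\tilde f=1+\theta\tilde\psi$, extending by continuity to $\theta=0$. Then $\psi$ is linear in the weights, and its coefficients are at most $q(e^{|\theta|M}-1)/|\theta|$ in absolute value. This quantity is at most $1/\eta$ and tends to zero. The integrand is $\theta^{-1}\log(1+\theta w)$ with $w=\mathbb E_{r_j}[\psi+\tilde\psi+\theta\psi\tilde\psi]$, and $1+\theta w\ge(1-4q)^2$. So it tends to zero boundedly, with all derivatives.

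At $\theta=\pm\infty$ the statistic is the constant $\pm2M$. Dominated convergence completes the proof. ∎

We next expand $F_\infty$ at the origin. Let $X,Y$ be the means of $s',t'$ under $r_j$, and let $V$ be their covariance. Writing $O(l)$ for terms of order at least $l$ in $(x,y,z)$, we have $X=x_j+O(2)$, $Y=y_j+O(2)$ and $V=z_j+O(3)$.

With $\ell=\alpha_{ij}\pm\beta\sigma_{ij}s$ and $\ell'=\omega_{ij}+\gamma\sigma_{ij}t$, the expectations in (4) equal $(1+\ell X)(1+\ell'Y)+\ell\ell'V$. Their logarithms are

$$
\log(1+\ell X)+\log(1+\ell'Y)+\ell\ell'V(1-\ell X-\ell'Y)-\tfrac12(\ell\ell'V)^2+O(3).
$$

Now use $[\ell^2]_s=2\alpha_{ij}[\ell]_s$ and $[\ell'^2]_t=2\omega_{ij}[\ell']_t$. At $M=\infty$, equation (3) becomes

$$
x_i=\kappa\beta\sum_{j\ne i}\sigma_{ij}(x_j+\omega_{ij}z_j)+O(2), \tag{5}
$$

$$
y_i=k\gamma\sum_{j\ne i}\sigma_{ij}(y_j+\alpha_{ij}z_j)+O(2), \tag{6}
$$

$$
z_i=e+\kappa\beta\gamma\sum_{j\ne i}z_j\big(1-2\alpha_{ij}x_j-2\omega_{ij}y_j-2\alpha_{ij}\omega_{ij}z_j\big)+O(3). \tag{7}
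$$

### B.3 Reduction to one equation

Call $M=\infty$, $\beta=\gamma$, $\alpha=\omega=e=0$ the *base point*. There $m\kappa\beta\gamma=1$.

**Lemma 2.** *At the base point, the origin is the only solution of (3).*

*Proof.* For a positive $2\times2$ matrix $N$ indexed by $(s,t)$, Birkhoff's formula reads $\tau(N)=\tanh|[\log N]_{st}|$. Each expectation that contributes to (4) is the matrix product $g^\pm_{ij}\,r_j\,(h^\pm_{ij})^{\top}$. Its factors have coefficients $\gamma$, $\tanh|z_j|$ and $\gamma$. Hence

$$
|z_i|\le\kappa\sum_{j\ne i}\operatorname{artanh}\big(\gamma^2\tanh|z_j|\big).
$$

By strict convexity, $\operatorname{artanh}(\gamma^2\tanh w)<\gamma^2w$ for $w>0$. Since $m\kappa\gamma^2=1$, taking the largest $|z_i|$ shows that $z=0$.

With $z=0$, we have $x_i=\kappa\sum_j\sigma_{ij}\phi(x_j)$, where $\phi(w)=\operatorname{artanh}(\gamma\tanh w)$. Skew-symmetry gives $\sum_ix_i\phi(x_i)=0$, so $x=0$. The same argument, with $k$ in place of $\kappa$, gives $y=0$. ∎

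Now treat $e$ as an unknown, and add to (3) the equation $\frac1n\sum_iz_i=\zeta$. At the base point, the linearization of this system in $(x,y,z,e)$ is nonsingular. The matrices $I-\kappa\gamma\sigma$ and $I-k\gamma\sigma$ are invertible by skew-symmetry. The equations $z_i=e+\frac1m\sum_{j\ne i}z_j$ and $\sum_iz_i=0$ force $e=0$ and $z=0$.

By the implicit function theorem, the solutions near the origin form a smooth curve indexed by $\zeta$. By Lemma 1 this also holds for large finite $M$, and the curve converges with all derivatives as $M\to\infty$. Write $e=\Psi(\zeta)$ along the curve. Thus $\Psi(\zeta)$ is the bonus that sustains an average correlation parameter of $\zeta$.

At the base point the curve is $x=y=0$, $z=\zeta\mathbf 1$, and

$$
\Psi(\zeta)=\zeta-m\kappa\operatorname{artanh}(\gamma^2\tanh\zeta)=\tfrac13(1-\gamma^4)\zeta^3+O(\zeta^5).
$$

So there are an open interval $\mathcal I\ni0$ and a neighborhood of the base point, including all large $M$, on which the following hold.

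- **(a)** $\Psi'''$ is bounded below by a positive constant on $\mathcal I$.
- **(b)** The solutions of (3) are exactly the points of the curve with $\zeta\in\mathcal I$ and $\Psi(\zeta)=e$.

For (b), note that the maps $F_M$ are uniformly bounded, so all solutions lie in one compact set. By Lemma 2, they converge to the origin as the parameters approach the base point.

For finite $M$, the product of any equilibria of $G$ and $H$ solves (3) with $z=0$ and $e=0$. Hence $\Psi(0)=0$. By (b), $G$ has a unique equilibrium, namely the marginal at $\zeta=0$. For $M=\infty$, the origin solves (3) with $e=0$, so again $\Psi(0)=0$.

### B.4 Creating a double root

Let $M=\infty$, and denote by dots the derivatives along the curve at $\zeta=0$. Equation (7) shows that all $\dot z_i$ are equal. So $\dot z=\mathbf 1$ and

$$
\Psi'(0)=1-m\kappa\beta\gamma=1-\beta/\gamma. \tag{8}
$$

Take $\beta=\gamma$, and let $\mathbf e_1$ be the first unit vector. By the choice of $\alpha_{j1}$, the derivative of (6) is solved by $\dot y=mk\gamma\alpha\,\mathbf e_1$.

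From (5), $(I-\kappa\gamma\sigma)\dot x=m\kappa\gamma\omega\,\mathbf e_1$. Taking the inner product with $\dot x$ gives $|\dot x|^2=m\kappa\gamma\omega\dot x_1$. Hence $\dot x_1=c\,\omega$ for a constant $c>0$. The first coordinate of (5) also gives $\sum_{j\ge2}(\dot x_j+\omega)=\dot x_1/(\kappa\gamma)=m\gamma\dot x_1$. Therefore

$$
\sum_{i\ne j}\big(\alpha_{ij}\dot x_j+\omega_{ij}\dot y_j+\alpha_{ij}\omega_{ij}\big)
=\alpha\sum_{j\ge2}(\dot x_j+\omega)-m^2k\gamma\alpha\dot x_1
=m\gamma(1-mk)\,\alpha\dot x_1 .
$$

When (7) is averaged over $i$, the linear terms cancel exactly. We obtain

$$
\Psi(\zeta)=\frac{2\gamma c}{n}(1-mk)\,\alpha\omega\,\zeta^2+O(\zeta^3). \tag{9}
$$

Let $X_1(\zeta)$ be the mean of $s_1$ along the curve, so that $X_1'(0)=c\,\omega$. We now choose the parameters in order, staying in the neighborhood where (a) and (b) hold.

First fix a small $\omega\ne0$, keeping $\alpha=0$. Choose $\zeta_1>0$ with $[-\zeta_1,\zeta_1]\subset\mathcal I$ so small that $X_1'$ does not vanish on this interval. By (9), $\Psi(0)=\Psi'(0)=\Psi''(0)=0$. Together with (a), this gives

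$$
\Psi(-\zeta_1)<0<\Psi(\zeta_1)\qquad\text{and}\qquad X_1'\ne0\ \text{ on }[-\zeta_1,\zeta_1]. \tag{10}
$$

Next fix $\alpha\ne0$ small enough to preserve (10). By (2) and (9), we now have $\Psi''(0)\ne0$.

Both (10) and $\Psi''(0)\ne0$ persist for large $M$ and $\beta$ near $\gamma$. By (8), Lemma 1 and the intermediate value theorem, we can choose such a finite $M$ and such a $\beta$ with $\Psi'(0)=0$. This fixes $G$ and $H$.

For these games,

$$
\Psi(\zeta)=\zeta^2\,\Gamma(\zeta),\qquad\Gamma(\zeta)=\int_0^1(1-w)\Psi''(w\zeta)\,dw .
$$

We have $\Gamma(0)\ne0$, and by (a) the derivative $\Gamma'$ is bounded below by a positive constant. By (10), $\Gamma$ has a unique zero $\zeta^*$, with $0<|\zeta^*|<\zeta_1$ and $X_1(\zeta^*)\ne X_1(0)$. The point $\zeta^*$ is thus an equilibrium of $G\otimes H$ whose marginal differs from the equilibrium of $G$.

Finally, let $e$ be small, with sign opposite to that of $\Gamma(0)$. By (b), every equilibrium of the linked game satisfies $\zeta^2\Gamma(\zeta)=e$. So $\zeta^*$ lies between $0$ and $\zeta$, and $|\Gamma(\zeta)|\le|e|/(\zeta^*)^2$. As $e\to0$, all such $\zeta$ converge to $\zeta^*$, and the mean of $s_1$ converges to $X_1(\zeta^*)\neq X_1(0)$. The pair $(G,H)$ is fragile. ∎

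## Appendix C. Proof of Theorem 2

Throughout, $j$ is the opponent of $i$. For $\theta\ne0$, we now write $\kappa=\lambda/\theta$ and $U_i(a_i,a_j)=e^{\theta u_i(a)}$. With powers taken coordinatewise, $R_i(p_j)\propto(U_ip_j)^\kappa$.

### C.1 The robust cases

*Proof of part 1.* Choose $c<1$ larger than the spectral radius of $J$. The norm $\|x\|=\sum_{l\ge0}c^{-l}|J^lx|$ satisfies $\|Jx\|\le c\|x\|$. Moreover, $J$ maps the tangent space of each player's simplex into that of the other. So closed balls $C_i$ around $p_i$, of any small common radius, satisfy $R_i(C_j)\subset\operatorname{int}C_i$.

Given $H$, let $\mathcal C$ be the set of profiles $r$ for which each $r_i(\cdot,b_i)$ is a nonnegative multiple of a point of $C_i$. This set is compact and convex.

Consider the response to $r\in\mathcal C$ in an $\varepsilon$-composite. By (1), each of its conditionals is within $d$-distance $2\lambda\varepsilon$ of $R_i(Q)$ for some $Q\in C_j$. For small $\varepsilon$, chosen independently of $H$, the response map therefore sends $\mathcal C$ into itself. Brouwer's theorem gives an equilibrium in $\mathcal C$, and its marginals lie in the balls $C_i$. ∎

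*Proof of part 3.* The map $p'\mapsto p'-(I-J)^{-1}(p'-R(p'))$ fixes $p$ and has zero derivative there. So it sends any small closed ball $C$ around $p$ into the ball of half the radius.

For $p'\in C$ and a profile $r$ of an $\varepsilon$-composite, let $r'$ be the logit response when $u$ is evaluated against $p'$ and $v+e$ against $r$. Then $d(r_i'^G,R_i(p'))\le2\lambda\varepsilon$. For small $\varepsilon$, chosen independently of $H$,

$$
(p',r)\mapsto\big(p'-(I-J)^{-1}(p'-r'^G),\ r'\big)
$$

is therefore a continuous self-map of a compact convex set. At a fixed point, $r^G=p'\in C$ and $r$ is an equilibrium. ∎

### C.2 Chains

Let $\theta\ne0$, and let $\mathcal E$ be the compact set of equilibria of $G$. A *chain* consists of a length $L\ge1$ and a perturbation $e_i\colon A\to[-\varepsilon,\varepsilon]$ for each player. Let $U_i^e$ be the matrix $U_i$ formed from $u_i+e_i$.

For $p'\in\mathcal E$, put $N_i=\|(U_ip_j')^\kappa\|_1$ and define positive vectors

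$$
w_i^1=(U_i^ep_j')^\kappa/N_i,\qquad w_i^l=(U_iw_j^{l-1})^\kappa/N_i\quad(2\le l\le L).
$$

The *output* of the chain at $p'$ is $w^L$. It is continuous in $p'$, and is not normalized.

**Lemma 3.** *Fix finitely many chains, a positive weight for each, and $\delta>0$. There are a game $H$ and an $\varepsilon$-composite of $G$ and $H$ with the following property. For each of its equilibria $r$, there is $p'\in\mathcal E$ such that $r^G$ is within $\delta$ of the normalized weighted sum of the outputs at $p'$.*

*Proof.* Both players have the same set $T$ of side actions. It consists of a root $0$ and, for each chain, nodes $1,\dots,L$. Let $f(t)$ be the predecessor of $t$, where the root precedes itself and each first node. Fix $g\colon T\to(0,\infty)$ with $g(0)=1$. For $\beta>0$, set

$$
v_i(t,t')=\frac1\lambda\log\frac{g(t)}{g(f(t))^\kappa}+\frac1\theta\log\big(\mathbf 1\{t'=f(t)\}+\beta\big),
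$$

where $t$ is player $i$'s own side action. The link pays a chain's perturbation to a player who chooses its first node.

Let $U_i^t$ equal $U_i^e$ at first nodes and $U_i$ elsewhere. Equilibria satisfy

$$
r_i(\cdot,t)=Z_i\,\frac{g(t)}{g(f(t))^\kappa}\Big(U_i^t\big(r_j(\cdot,f(t))+\beta r_j^G\big)\Big)^\kappa \tag{11}
$$

for normalizing constants $Z_i$.

Let $m_i(t)$ be the probability of side action $t$. By (11), there is a constant $C$, independent of $\beta$, such that

$$
\Big|\log\frac{m_i(t)}{m_i(0)}\Big|\le C+|\kappa|\,\Big|\log\frac{m_j(f(t))+\beta}{m_j(0)+\beta}\Big|\le C+|\kappa|\,\Big|\log\frac{m_j(f(t))}{m_j(0)}\Big| .
$$

By induction along each chain, all $m_i(t)$ are bounded away from zero, uniformly in $\beta$. So every limit point of equilibria as $\beta\to0$ satisfies (11) with $\beta=0$.

For such a limit, the equation at the root says that $p_i'=r_i(\cdot\mid0)$ defines an equilibrium of $G$, and that $Z_im_j(0)^\kappa N_i=m_i(0)$. Induction then gives $r_i(\cdot,t)=m_i(0)\,g(t)\,w_i^l$ at the $l$-th node $t$ of a chain.

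Let $g$ be a large common multiple of the given weights at the last nodes, and $1$ elsewhere. Since $\mathcal E$ is compact, the marginal of every limit point is then within $\delta/2$ of the required sum. Now take $\beta$ small. ∎

Let $\tau=\max_i\tau(U_i)<1$. For $p'\in\mathcal E$, define positive stochastic matrices

$$
P_i(a_i,a_j)=\frac{U_i(a_i,a_j)\,p_j'(a_j)}{(U_ip_j')(a_i)} .
$$

Fix a player $i$. Let $\pi$ be the stationary distribution of $P_iP_j$, and let $\nu_{p'}(a)=\pi(a_i)P_i(a_i,a_j)$. This is a probability distribution on $A$ that depends continuously on $p'$. It determines $P_i$, hence $p_j'$, and hence $p'$.

**Lemma 4.** *Suppose $|\kappa|>1$, and fix $a^*\in A$ and $\Lambda>0$. Consider the chain of length $2k+1$ with $e_j=0$ and $e_i=\lambda^{-1}\Lambda\kappa^{-2k}\,\mathbf 1\{a=a^*\}$. As $k\to\infty$, its output for player $i$ converges to $\exp(\Lambda\nu_{p'}(a^*))\,p_i'$, uniformly over $p'\in\mathcal E$.*

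*Proof.* Let $y^l=\log w_i^{2l+1}-\log p_i'$. Then

$$
y^0=\Lambda\kappa^{-2k}\chi+O(\kappa^{-4k}),\qquad\chi(a_i)=\mathbf 1\{a_i=a_i^*\}\,P_i(a^*).
$$

In these coordinates, the steps of the chain are alternately $y\mapsto\kappa\log(P_je^y)$ and $y\mapsto\kappa\log(P_ie^y)$. By Birkhoff's theorem, each step multiplies $\operatorname{osc}y$ by at most $|\kappa|\tau$. Also, $\log(Pe^y)=Py+O((\operatorname{osc}y)^2)$ for any stochastic matrix $P$. Hence

$$
y^{l+1}=\kappa^2P_iP_j\,y^l+O\big((\kappa\tau)^{4l}\kappa^{-4k}\big).
$$

Iterating, we get

$$
y^k=\Lambda(P_iP_j)^k\chi+O\Big(\kappa^{-2k}+\sum_{l<k}\kappa^{-2(k-l)}\tau^{4l}\Big).
$$

The error tends to zero because $|\kappa|>1$ and $\tau<1$. The entries of $P_iP_j$ are bounded away from zero on $\mathcal E$, so $(P_iP_j)^k\chi\to\nu_{p'}(a^*)\mathbf 1$ uniformly. ∎

### C.3 The unstable case

*Proof of part 2.* A fixed point of a smooth map whose derivative has spectral radius above one is Lyapunov unstable (Henry, 1981, Theorem 5.1.5). So there is $\delta>0$ such that some profiles arbitrarily close to $p$ have iterates farther than $3\delta$ from $p$. Since each $R_i$ is $|\kappa|\tau$-Lipschitz for $d$, instability forces $|\kappa|>1$.

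The set $\mathcal E\setminus\{p\}$ is compact, and either player's strategy determines an equilibrium. We may therefore shrink $\delta$ so that $\|p_i'-p_i\|_1>3\delta$ for both players and all $p'\in\mathcal E\setminus\{p\}$.

Let $\varepsilon>0$. Choose a profile $\tilde p$, a number $L$ and a player $i$ with

$$
\|R^L(\tilde p)_i-p_i\|_1>3\delta,
$$

where $\tilde p$ is so close to $p$ that the perturbations $e_h(a)=\lambda^{-1}\log(\tilde p_h(a_h)/p_h(a_h))$, for $h=1,2$, are at most $\varepsilon$ in absolute value. The *main chain* has these perturbations, length $L+1$ and weight $1$. At $p'=p$ it has $w^1=\tilde p$, so its output for player $i$ is proportional to $R^L(\tilde p)_i$.

By compactness, there is $c>0$ such that each $p'\in\mathcal E\setminus\{p\}$ satisfies $\nu_{p'}(a^*)\ge\nu_p(a^*)+2c$ for some $a^*$. For every $a^*\in A$, add the chain of Lemma 4 with weight $\exp(-\Lambda(\nu_p(a^*)+c))$.

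As $k\to\infty$, the weighted outputs of the added chains for player $i$ converge to multiples of $p_i'$. If $p'=p$, each multiple is $e^{-\Lambda c}$. Otherwise, at least one is at least $e^{\Lambda c}$. The output of the main chain is bounded on $\mathcal E$ and does not depend on $\Lambda$ or $k$.

Take $\Lambda$ large and then $k$ large. All perturbations are now at most $\varepsilon$. The normalized weighted sum for player $i$ is within $\delta$ of $R^L(\tilde p)_i$ when $p'=p$, and within $\delta$ of $p_i'$ otherwise. In both cases it is farther than $2\delta$ from $p_i$.

Lemma 3 gives an $\varepsilon$-composite in which every equilibrium has $\|r_i^G-p_i\|_1>\delta$. As $\varepsilon$ was arbitrary, $p$ is not uniformly robust. ∎
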